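\documentclass[11pt]{article}
\usepackage{graphicx,amsmath,amssymb}

\newcommand{\avec}{{\bf a}}
\newcommand{\bvec}{{\bf b}}
\newcommand{\evec}{{\bf e}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\Jarr}{{\bf J}}
\newcommand{\Efam}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newenvironment{proof}[1][Proof]{\noindent{\em #1.}}{\hfill$\square$\par\vspace*{4mm}}

\begin{document}

\title{On the Number of Observation Nodes\\ in Monotone Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean network (BN) is observable from $m$ nodes if the time series of these nodes determines the initial state. Sun, Ching and Akutsu constructed BNs with $n$ nodes and $K$ inputs per node that are observable from $\lceil n/K\rceil$ nodes, or even from one node. Their constructions rely on nodes that act both positively and negatively. We ask how many observation nodes are needed without such nodes, that is, when all functions are monotone or, more generally, when every node is a pure activator or a pure inhibitor. For such BNs with between $2$ and $K$ relevant inputs per node, we prove that the best case number of observation nodes is $(1+o(1))\,n\log_2K/K$ as $K\to\infty$ and $n/K\to\infty$. The lower bound needs no assumption on the outdegrees or on the biases of the functions, and the upper bound is attained by nested canalyzing functions. Without a bound on the indegree, we obtain an exact result: if such a BN is observable from $m\geq6$ nodes, then at most $2^m+m-1$ of its functions differ from a single literal, and this number is attained. Finally, the lower bound of order $n\log_2K/K$ persists when the outputs are arbitrary Boolean functions of the state and a sufficiently small multiple of $n\log_2K/K$ update functions are arbitrary.
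\end{abstract}

\section{Introduction}
A Boolean network (BN) consists of binary nodes that are updated simultaneously by Boolean functions. It has served as a model of gene regulation since the work of Kauffman \cite{kauffman}. In such a model an interaction usually has a sign, since a regulator either activates or inhibits its target. A BN with activating interactions only is called monotone or cooperative. Networks that are monotone or nearly so, possibly after exchanging the two states of some nodes, are a standard subject in systems biology \cite{sontag}.

A BN is observable if its initial state can be recovered from the time series of its observation nodes. Weiss and Margaliot \cite{weiss} found the minimum number $m$ of observation nodes for any given conjunctive BN. Sun, Ching and Akutsu \cite{sun24} began the study of $m$ over whole classes of BNs with $n$ nodes and $K$ inputs per node. For BNs of nested canalyzing functions ($K$-NC-BNs), they obtained a general lower bound of order $4^{-K}n$ by an entropy argument based on \cite{guo}, and a best case upper bound $\lceil n/K\rceil$. They also showed that one observation node suffices for certain BNs of XOR functions \cite{sun24} and of threshold functions \cite{sun26}. Following \cite{sun24}, a \emph{general lower bound} holds for all BNs in a class, and a \emph{best case upper bound} is achieved by some BN in the class.

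All of these constructions use nodes that act in both directions. In the $K$-NC-BN of \cite[Theorem 4]{sun24}, for instance, a node in a block of $K$ nodes activates one target and inhibits $K-1$ others. This suggests the following question, which to our knowledge has not been considered.
\begin{quote}
\emph{How many observation nodes are needed, in the best case, if no node is both an activator and an inhibitor?}
\end{quote}
A shift register is monotone and observable from one node, so nodes that only copy a literal should not be counted. We write $\nu$ for the number of the other nodes. Thus $\nu=n$ if every node has at least two relevant inputs, as in the classes of \cite{sun24}.

The existing results do not answer the question. In a conjunctive BN, every node that is not copied must be observed \cite[Fact 1]{weiss}, so $m\geq\nu$, but we will see that this is far from true for monotone BNs. The entropy bound of \cite{sun24} is exponentially small in $K$ for the function $x_1\wedge(x_2\vee\cdots\vee x_K)$, and it is zero for balanced functions such as majority. The closest structural result that we know is due to Just and Enciso \cite{just}. They showed that a very long periodic orbit forces most nodes to be copy nodes, provided that the indegrees and outdegrees are bounded and the other functions are biased.

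Our results are listed in Table \ref{tab:results}. The lower bounds hold for \emph{sign-separable} BNs (Definition \ref{def:sign}). This class contains the monotone BNs and the BNs in which each node is a pure activator or a pure inhibitor.

\begin{table}[ht!]
\centering
\caption{Summary of results. Here $\nu$ is the number of non-copy nodes, $r=\lceil\log_2(K+1)\rceil$, $c>0$ is an absolute constant, and $o(1)$ refers to $K\to\infty$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.4}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|p{6.3cm}|c|l|}
\hline
 & type & bound & characteristic\\ \hline
Proposition \ref{prop:explicit} & sign-separable, indegree $\leq K$ & $m\geq\frac{2\nu}{\max\{K,6\}+4}$ & general lower bound\\ \hline
Theorem \ref{thm:exact} & sign-separable, any indegree, $m\geq6$ & $2^m+m-1\geq\nu$ & general lower bound, tight\\ \hline
Corollary \ref{cor:upper} & monotone $K$-NC-BNs, $K\geq4$, $n$ divisible by $K+r$ & $m=\frac{r}{K+r}\,n$ & best case upper bound\\ \hline
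Theorem \ref{thm:main} & sign-separable, indegree $\leq K$ & $m\geq(1-o(1))\frac{\log_2K}{K}\,\nu$ & general lower bound, asymptotically tight\\ \hline
Theorem \ref{thm:robust} & as in Theorem \ref{thm:main}, but with arbitrary outputs and $\varphi$ arbitrary update functions & $m+\varphi\geq c\,\frac{\log_2K}{K}\,\nu$ & general lower bound\\ \hline
\end{tabular}}
\end{table}

The main result is Theorem \ref{thm:main}. Together with Corollary \ref{cor:upper}, it determines the best case for large $K$, including the leading constant. In particular, BNs without nodes acting in both directions need about $\log_2K$ times as many observation nodes as the $K$-NC-BN of \cite{sun24}.

The proof uses two kinds of states. On uniformly random states, the entropy argument of \cite{sun24} shows that at most $(1+o(1))m$ functions are almost constant. On states with very few ones or very few zeros, we show that these same functions must carry nearly all of the information. To get the sharp constant, we test them on a chain of such states, along which a monotone function can switch only once.

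\section{Preliminaries}
We write $[a,b]=\{a,\ldots,b\}$ and $\log=\log_2$. The Shannon entropy is denoted by $H$ and the binary entropy function by $h$. We use the bound $h(p)\leq p\log(e/p)$.

We consider a synchronous BN
\begin{eqnarray*}
x_j(t+1)&=&f_j(\xvec(t)),\qquad j\in[1,n],\\
\yvec(t)&=&[x_i(t)]_{i\in S},
\end{eqnarray*}
where $\xvec(t)\in\{0,1\}^n$ and $S$ is the set of the $m$ observation nodes. Let $F=(f_1,\ldots,f_n)$, and let $\yvec(\xvec)$ be the output in state $\xvec$. We identify a state with the set of nodes whose value is $1$. The \emph{inputs} of node $j$ are the variables on which $f_j$ really depends, and its \emph{indegree} is their number. Node $j$ is a \emph{copy node} if $f_j$ is a literal. The number of non-copy nodes is $\nu$.

\begin{definition}
A BN is observable if, for some $N$, distinct initial states always give distinct output sequences $\yvec(0),\ldots,\yvec(N)$.
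\end{definition}

A function is \emph{nested canalyzing} (NC) if it can be written as $\ell_1\circ(\ell_2\circ(\cdots\circ\ell_K))$, where the $\ell_i$ are literals of distinct variables and each $\circ$ is $\wedge$ or $\vee$. In a $K$-NC-BN, every function is NC with exactly $K$ inputs. A function $f$ is \emph{monotone} if $Y\subseteq Y'$ implies $f(Y)\leq f(Y')$.

\begin{definition}\label{def:sign}
A BN is monotone if all $f_j$ are monotone. It is sign-separable if there are $\avec,\bvec\in\{0,1\}^n$ such that $\xvec\mapsto F(\xvec\oplus\avec)\oplus\bvec$ is monotone.
\end{definition}

The case $\bvec={\bf0}$ means that each node activates all of its targets or inhibits all of them. The case $\avec={\bf0}$ includes all networks of AND, OR, NAND and NOR functions of unnegated variables. The case $\avec=\bvec$ means that the BN becomes monotone when the two states of some nodes are exchanged.

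The next lemma restates the arguments of \cite[Proposition 4 and Theorem 2]{sun24}. Throughout the paper, $X$ is a uniformly random state.

\begin{lemma}\label{lem:basic}
If a BN is observable, then
\begin{equation}\label{eq:inj}
\xvec\mapsto(\yvec(\xvec),F(\xvec))\quad\mbox{is injective}.
\end{equation}
For any output map $\yvec:\{0,1\}^n\to\{0,1\}^m$, property (\ref{eq:inj}) implies
\begin{equation}\label{eq:ent}
H(F(X))\geq n-m\qquad\mbox{and}\qquad\sum_{j=1}^n\bigl(1-H(f_j(X))\bigr)\leq m.
\end{equation}
\end{lemma}
\begin{proof}
Two states with the same output and the same successor have the same output sequence, which gives (\ref{eq:inj}). Under (\ref{eq:inj}), we have $n=H(\yvec(X),F(X))\leq m+H(F(X))\leq m+\sum_jH(f_j(X))$.
\end{proof}

All of our lower bounds use only (\ref{eq:inj}). Replacing $F(\xvec)$ by $F(\xvec\oplus\avec)\oplus\bvec$ preserves (\ref{eq:inj}), the indegrees and $\nu$. Hence it is enough to prove these bounds for monotone BNs.

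\section{Boolean networks consisting of monotone functions}\label{sec:mono}
In this section, we derive two lower bounds from the states next to $\emptyset$ and $[1,n]$, and then we give the construction. Comparing $\emptyset$ with a state $\{v\}$ is the test used in \cite{weiss}, and the count in Proposition \ref{prop:explicit} is the usual one for separating systems (cf.\ \cite{katona}).

Let $F$ be monotone and satisfy (\ref{eq:inj}). Let $W$ be the set of nodes that are neither observed nor the input of a copy node, so that $|W|\geq\nu-m$. For $v\in W$, define
\[
U_v=\{j:f_j(\{v\})\neq f_j(\emptyset)\},\qquad
D_v=\{j:f_j([1,n]\setminus\{v\})\neq f_j([1,n])\}.
\]
Let $s_j$ be the number of these $2|W|$ sets that contain $j$. Put $I=\{j:s_j\geq1\}$ and $c(s)=1-h(2^{-s})$.

\begin{lemma}\label{lem:sets}
The sets $U_v$ and $D_v$, $v\in W$, are nonempty and pairwise distinct, and no node lies in both some $U_v$ and some $D_{v'}$. Moreover, $|I|\leq\nu$, each $s_j$ is at most the indegree of $j$, and $\sum_{j\in I}c(s_j)\leq m$.
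\end{lemma}
\begin{proof}
The states $\emptyset$ and $\{v\}$, $v\in W$, have the same output. By (\ref{eq:inj}), the $U_v$ are nonempty and distinct, and the same argument applies to the $D_v$. By the definition of $W$, the set $I$ contains no copy node, so $|I|\leq\nu$.

By monotonicity, $j\in U_v$ implies $f_j\geq x_v$, and $j\in D_{v'}$ implies $f_j\leq x_{v'}$. If both held, then $v=v'$ and $f_j=x_v$, which is impossible. Therefore a node $j\in I$ has $s_j$ inputs such that $f_j$ is at least their OR or at most their AND. It follows that $H(f_j(X))\leq h(2^{-s_j})$, and (\ref{eq:ent}) gives the last claim.
\end{proof}

We have $c(1)=0$, $c(2)>0.18$, $c(3)>0.45$, $c(4)>0.66$ and $c(5)>0.79$. For $s\geq6$, we have $s\,h(2^{-s})\leq s(s+1.5)2^{-s}<1$. Hence
\begin{equation}\label{eq:cost}
s-1\leq\max\{s,6\}\,c(s)\qquad\mbox{for all integers }s\geq1.
\end{equation}

\begin{proposition}\label{prop:explicit}
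Every observable sign-separable BN with indegrees at most $K$ satisfies $m\geq2\nu/(\max\{K,6\}+4)$.
\end{proposition}
\begin{proof}
At most $|I|$ of the $2|W|$ sets in Lemma \ref{lem:sets} are singletons, so $\sum_{j\in I}s_j\geq4|W|-|I|$. By (\ref{eq:cost}),
\[
2\nu-4m\leq4|W|-2|I|\leq\sum_{j\in I}(s_j-1)\leq\max\{K,6\}\,m.
\]
\end{proof}

For $\nu=n$, this bound exceeds $n/K$ for every $K\geq6$. Next we drop the restriction on the indegree.

\begin{theorem}\label{thm:exact}
If a sign-separable BN is observable from $m\geq6$ nodes, then $\nu\leq2^m+m-1$.
\end{theorem}
\begin{proof}
Call $j\in I$ \emph{large} if $s_j\geq m+3$, and \emph{small} otherwise. Put $\eta=h(2^{-m-3})$. For $m\geq6$,
\[
(m+1)\eta\leq(m+1)(m+4.5)2^{-m-3}<0.15.
\]
A large node has $c(s_j)\geq1-\eta$. By Lemma \ref{lem:sets}, the number of large nodes is therefore $m-k$ for some $k\in[0,m]$, and the sum of $c(s_j)$ over the small nodes is at most $k+0.15$. Let $\Sigma$ be the sum of $s_j-1$ over the small nodes. If $k=0$, then $\Sigma=0$ because $c(2)>0.15$. If $k\geq1$, then $\Sigma\leq(m+2)(k+0.15)$ by (\ref{eq:cost}).

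Suppose that $b$ of the large nodes occur in the sets $U_v$. Among the $2|W|$ sets, at most $(2^b-1)+(2^{m-k-b}-1)\leq2^{m-k}-1$ consist of large nodes only. Every other set contains a small node, so there are at most $\nu-(m-k)+\Sigma$ other sets. Since $|W|\geq\nu-m$, we obtain
\[
\nu\leq m-1+(2^{m-k}+k+\Sigma).
\]
This proves the claim for $k=0$. For $k\in[1,m]$, it suffices to show that
\[
2^{m-k}+k+(m+2)(k+0.15)\leq2^m.
\]
The left side is convex in $k$. At $k=1$ and $k=m$, the inequality reads $1+1.15(m+2)\leq2^{m-1}$ and $1+m+(m+2)(m+0.15)\leq2^m$. Both hold for $m\geq6$.
\end{proof}

We now turn to the upper bound. Like the BN of \cite[Theorem 4]{sun24}, our BN shifts most states. A monotone shift of this kind erases a lone $1$, so we record its position by OR tests, as in group testing, and feed the record back into the register.

\begin{theorem}\label{thm:block}
Let $3\leq r<K\leq2^r-1$. There is a monotone $K$-NC-BN with $K+r$ nodes that is observable from $r$ nodes.
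\end{theorem}
\begin{proof}
Choose distinct nonempty sets $C_1,\ldots,C_K\subseteq[1,r]$ with $C_i=\{i\}$ for $i\leq r$. Then $|C_i|\geq2$ for $i>r$. We also regard $C_i$ as a word of $r$ bits. Write $u_i=x_{r+i}$ for $i\in[1,K]$, and define
\begin{eqnarray*}
x_i(t+1)&=&u_i(t)\wedge\bigvee_{i'\neq i}u_{i'}(t),\qquad i\in[1,K],\\
x_{K+b}(t+1)&=&\Bigl(\bigvee_{i:\,b\in C_i}u_i(t)\Bigr)\vee\Bigl(\bigwedge_{i:\,b\notin C_i}u_i(t)\Bigr),\qquad b\in[1,r],\\
\yvec(t)&=&[x_1(t),\ldots,x_r(t)].
\end{eqnarray*}
In the second line, the OR contains $u_b$ and the AND contains at least $r-1\geq2$ variables. All functions are monotone and NC with exactly $K$ inputs.

Let $P(\uvec)$ be the word of $r$ bits given by the second line, and let $\evec_i$ be the $i$-th unit vector. Then $P({\bf0})={\bf0}$ and $P(\evec_i)=C_i$. If $\uvec$ has at least two ones, then so does $P(\uvec)$, because it contains the union of two distinct nonempty sets.

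The first $r$ bits of $\xvec(0)$ are observed directly. Let $\zvec$ be the concatenation of $\yvec(1),\yvec(2),\ldots$. We show that $\zvec$ determines $\uvec(0)$.

\textbf{Case 1}: $\uvec(0)$ has at least two ones. As words, $\yvec(1)\uvec(1)=\uvec(0)P(\uvec(0))$. Thus $\uvec(1)$ ends with $P(\uvec(0))$ and again has at least two ones. By induction, $\yvec(1)\cdots\yvec(t)\uvec(t)$ begins with $\uvec(0)$ for every $t$. Hence $\zvec$ begins with $\uvec(0)$.

\textbf{Case 2}: $\uvec(0)={\bf0}$. Then $\zvec$ consists of zeros.

\textbf{Case 3}: $\uvec(0)=\evec_i$. Then $\yvec(1)={\bf0}$ and $\uvec(1)=0^{K-r}C_i$. If $i\leq r$, the latter word is $\evec_{i+K-r}$. Let $d\geq1$ be the least integer such that $i'=i+(d-1)(K-r)>r$. Then $\yvec(1),\ldots,\yvec(d)$ are zero, and $\uvec(d)=0^{K-r}C_{i'}$ has at least two ones. By Case 1, $\zvec$ begins with $0^K0^{(d-1)r}C_{i'}$. Delete the first $K$ bits of $\zvec$ and cut the rest into blocks of length $r$. The first nonzero block has position $d$ and content $C_{i'}$, and these determine $i$.

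Finally, the first $K$ bits of $\zvec$ contain a $1$ only in Case 1, and $\zvec$ is zero only in Case 2. So distinct initial states have distinct output sequences. Since there are finitely many states, a finite horizon suffices.
\end{proof}

\begin{example}
Let $r=3$ and $K=7$, and let $C_1,\ldots,C_7$ be $100$, $010$, $001$, $110$, $101$, $011$, $111$. The BN has $10$ nodes, of which $3$ are observed. If $\uvec(0)=\evec_5$, then $\zvec$ begins with $0^{7}101$. If $\uvec(0)=\evec_1$, then $\uvec(1)=\evec_5$ and $\zvec$ begins with $0^{10}101$.
\end{example}

\begin{remark}
With $r=m$ and $K=2^m-1$, Theorem \ref{thm:block} gives $\nu=n=2^m+m-1$. Hence Theorem \ref{thm:exact} is tight for every $m\geq6$.
\end{remark}

\begin{corollary}\label{cor:upper}
Let $K\geq4$, $r=\lceil\log(K+1)\rceil$ and $n\geq K+r$. Some monotone BN with $n$ nodes, whose functions are NC with between $2$ and $K$ inputs, is observable with $m\leq\frac{r}{K+r}n+2r$. If $K+r$ divides $n$, then some monotone $K$-NC-BN with $n$ nodes is observable with $m=\frac{r}{K+r}n$.
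\end{corollary}
\begin{proof}
Take $\lfloor n/(K+r)\rfloor$ disjoint copies of the BN in Theorem \ref{thm:block}, and let $n'$ be the number of remaining nodes. If $n'>2r$, apply Theorem \ref{thm:block} to them with $n'-r$ in place of $K$. Otherwise, give each of them the function $x_1\wedge x_2$ and observe all of them.
\end{proof}

\section{Boolean networks consisting of monotone functions with at most $K$ inputs}\label{sec:main}
For large $K$, Proposition \ref{prop:explicit} and Corollary \ref{cor:upper} differ by a factor of order $\log K$. In this section, we show that the upper bound is asymptotically correct.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $K_0$ such that, for all $K\geq K_0$, every observable sign-separable BN with indegrees at most $K$ satisfies
\[
m\geq(1-\varepsilon)\,\frac{\log K}{K}\,\nu.
\]
\end{theorem}

We state the lemmas in a form that also covers Section \ref{sec:robust}. Assume that (\ref{eq:inj}) holds. Let $\varphi$ nodes be \emph{exceptional}, with arbitrary functions, and let the other nodes be \emph{ordinary}, with monotone functions of at most $K$ inputs. We consider two settings.
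\begin{itemize}
\item[(I)] $\varphi=0$, and the outputs are the $m$ nodes in $S$. We put $\Delta=0$.
\item[(II)] $\varphi$ and the $m$ output functions are arbitrary. We put $\Delta=m+\varphi$.
\end{itemize}
Taking disjoint copies of the BN preserves (\ref{eq:inj}) and multiplies $m$, $\nu$ and $\varphi$ by the same factor. There is nothing to prove if $\nu=0$ or $m>\nu\log K/K$. We may thus assume that
\begin{equation}\label{eq:wlog}
\nu\geq K\qquad\mbox{and}\qquad m\leq\nu\log K/K.
\end{equation}

The \emph{dual} BN has the update map $F^*(\xvec)=\overline{F(\overline{\xvec})}$ and the output map $\overline{\yvec(\overline{\xvec})}$, where a bar negates all coordinates. It satisfies the same assumptions. An ordinary node $j$ is \emph{saturated} if $\Pr[f_j(X)=0]<1/K$. Let $R$ and $R^*$ be the numbers of saturated nodes of $F$ and $F^*$. For $K>2$, no node is saturated in both BNs, so (\ref{eq:ent}) gives
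\begin{equation}\label{eq:sat}
(R+R^*)\,(1-h(1/K))\leq m.
\end{equation}

Given a family $\Efam$ of nonempty sets, we call a set \emph{clean} if it contains no member of $\Efam$. We call $\Efam$ \emph{$\omega$-light} if
\[
\sum_{E\in\Efam}(\omega/K)^{|E|}\leq\nu/K.
\]
The first lemma says that, on clean states, the unsaturated ordinary nodes are governed by a directed graph of indegree less than $K$.

\begin{lemma}\label{lem:sparse}
Fix $\omega>0$, and let $K$ be sufficiently large in terms of $\omega$. There are disjoint sets of nodes $A$ and $A^*$ with $|A|+|A^*|=\nu$ such that $(F,A)$ has the following property, and so does $(F^*,A^*)$.

There exist sets $\Gamma(v)\ni v$ of size at most $K$ for $v\in A$, a partial map $v\mapsto j(v)$ from $A$ to the nodes, and an $\omega$-light family $\Efam$ such that every clean $Y\subseteq A$ satisfies:
\begin{itemize}
\item[(i)] in setting (I), $Y\cap S=\emptyset$;
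\item[(ii)] if $j$ is ordinary and unsaturated and $f_j(Y)=1$, then $j=j(v)$ for some $v\in Y$ with $\Gamma(v)\cap Y\neq\{v\}$.
\end{itemize}
\end{lemma}
\begin{proof}
All probabilities refer to $X$, and we assume $K\geq16$.

\textbf{Step 1: centers.} We call $v$ the \emph{center} of an ordinary node $j$ if $\Pr[f_j\neq x_v]\leq1/8$. A node has at most one center, and the center is one of its inputs. For every $v$ that is a center, select one node $j(v)$ with center $v$. An ordinary node $j$ is \emph{irregular} if $|\Pr[f_j=1]-1/2|>1/16$, or if it has a center but is not selected. The other ordinary nodes are \emph{regular}.

Expand $H(F(X))$ by the chain rule, taking the selected nodes first. An unselected node with center $v$ differs from $f_{j(v)}$ with probability at most $1/4$, so it contributes at most $h(1/4)$. Hence every irregular node contributes at most $h(7/16)<0.99$. By (\ref{eq:ent}), there are at most $100m$ irregular nodes.

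Let $f_{j,a}$ be the function of the other $n-1$ variables obtained from $f_j$ by fixing $x_a=1$. We claim that
\begin{equation}\label{eq:restrict}
\Pr[f_{j,a}=0]\geq1/16\quad\mbox{if $j$ is regular and $a$ is not the center of $j$}.
\end{equation}
Otherwise $\Pr[f_j=0,\,x_a=1]<1/32$, and
\[
\Pr[f_j\neq x_a]=\Pr[f_j=1]-\tfrac12+2\Pr[f_j=0,\,x_a=1]<\tfrac18,
\]
which is a contradiction.

\textbf{Step 2: the sets $A$ and $A^*$.} There are $n-\nu$ copy nodes, so we can choose a set $V$ of $\nu$ nodes none of which is the input of a copy node. For $v\in V$, let $\Gamma(v)$ be the set of inputs of $j(v)$ if $j(v)$ exists, and let $\Gamma(v)=\{v\}$ otherwise. Put
\[
A^*=\{v\in V:\ j(v)\mbox{ exists and }f_{j(v)}(\{v\})=1\},\qquad A=V\setminus A^*.
\]
If $v\in A$ and $j(v)$ exists, then $f_{j(v)}(\{v\})=0$. If $v\in A^*$, then $f_{j(v)}\geq x_v$ and $f_{j(v)}\neq x_v$. By monotonicity, $f_{j(v)}([1,n]\setminus\{v\})=1$, that is, $f^*_{j(v)}(\{v\})=0$. Centers and regularity are the same for $F$ and $F^*$. It is therefore enough to continue with $(F,A)$.

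\textbf{Step 3: blocking sets.} Put $\sigma=\lfloor(\log K)/4\rfloor$ and $\chi=\sigma2^\sigma\ln K$. Let $g$ be monotone with $\Pr[g=0]\geq1/K$, so that $g(\emptyset)=0$. Take a maximal family of pairwise disjoint sets $Y$ with $|Y|\leq\sigma$ and $g(Y)=1$. If it has $k$ members, then $1/K\leq(1-2^{-\sigma})^k$, and so $k\leq2^\sigma\ln K$. The union $B(g)$ of the family has at most $\chi$ elements. By maximality, it meets every $Y$ with $|Y|\leq\sigma$ and $g(Y)=1$.

\textbf{Step 4: the family $\Efam$.} Let $\Efam$ consist of the following sets:
\begin{itemize}
\item[(a)] in setting (I), the singletons $\{v\}$ with $v\in S$;
\item[(b)] for each ordinary non-copy node, all sets of $\sigma+1$ of its inputs;
\item[(c)] for each irregular unsaturated node $j$, the singletons $\{a\}$ with $a\in B(f_j)$;
\item[(d)] for each regular non-copy node $j$, the pairs $\{a,b\}$ such that $a\in B(f_j)$ is not the center of $j$ and $b\in B(f_{j,a})$.
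\end{itemize}
The blocking sets in (d) exist by regularity and (\ref{eq:restrict}). We have
\[
\sum_{E\in\Efam}\Bigl(\frac{\omega}{K}\Bigr)^{|E|}\leq\frac{m\omega}{K}+\frac{\nu\,\omega^{\sigma+1}}{(\sigma+1)!}+\frac{100m\chi\omega}{K}+\frac{\nu\chi^2\omega^2}{K^2}.
\]
Here $\chi\leq K^{1/4}(\log K)^2$, and $\omega^{\sigma+1}/(\sigma+1)!\leq(e\omega/(\sigma+1))^{\sigma+1}$ decreases faster than any power of $K$. By (\ref{eq:wlog}), the sum is at most $\nu K^{-3/2+o(1)}$. Thus $\Efam$ is $\omega$-light for large $K$.

\textbf{Step 5: verification.} Property (i) follows from (a). Let $Y$ and $j$ be as in (ii). Since $Y\subseteq V$, node $j$ is not a copy node. Let $Y'$ be the set of inputs of $j$ that lie in $Y$. Then $f_j(Y')=1$, and $|Y'|\leq\sigma$ by (b). Hence there is $a\in Y'\cap B(f_j)$, and (c) shows that $j$ is regular.

If $a$ were not the center of $j$, then $Y'\setminus\{a\}$ would meet $B(f_{j,a})$, contrary to (d). So $a$ is the center of $j$, and $j=j(a)$ by regularity. Finally, $f_{j(a)}(\{a\})=0$, and therefore $\Gamma(a)\cap Y=Y'\neq\{a\}$.
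\end{proof}

By Lemma \ref{lem:sparse}, all unsaturated ordinary functions vanish on a clean independent set of the graph given by $\Gamma$. Counting such sets alone would lose a constant factor. For example, a regular tournament of indegree $K-1$ has $2K-1$ vertices and no independent set of size two. We therefore use several levels of independent sets.

\begin{definition}
An array with $L$ levels and width $w$ is a collection $\Jarr=(J_\ell^k)$ of subsets of $A$, where $\ell\in[1,L]$ and $k\in[1,w]$. Its size is $|\Jarr|=\sum_{\ell,k}|J_\ell^k|$. Let $Z_\ell$ be the union of all entries on the levels $1,\ldots,\ell-1$. The array is admissible if
\[
\Gamma(v)\cap Z_\ell=\emptyset\quad\mbox{and}\quad\Gamma(v)\cap J_\ell^k=\{v\}\qquad\mbox{for all $\ell$, $k$ and $v\in J_\ell^k$}.
\]
It is clean if the union of all its entries is clean.
\end{definition}

The next lemma shows that there are many large clean admissible arrays. Its proof combines three standard tools: random selection as in the Caro--Wei bound (see \cite{alon}), the convexity argument for complete partite hypergraphs \cite{erdos}, and the estimate for disjoint families in \cite{tetali}.

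\begin{lemma}\label{lem:many}
Fix $\delta,\gamma\in(0,1)$ and positive integers $L,w$, and put $\rho=(1-\delta)(1-(1-\delta)^L)$. There is $\omega>0$, depending only on $\delta,\gamma,L,w$, such that the following holds whenever $\nu\geq K\geq\omega$. Let $|A|\leq\nu$, let $\Gamma(v)\ni v$ have size at most $K$ for each $v\in A$, and let $\Efam$ be $\omega$-light. Put $M=(w\rho|A|-\gamma\nu)/K$. Then
\[
\sum_{\Jarr\ {\rm clean\ admissible},\ |\Jarr|\geq M}(\omega/K)^{|\Jarr|}\geq1.
\]
\end{lemma}
\begin{proof}
If $M\leq0$, the empty array suffices, so let $M>0$. Define $\kappa>1$ by $\kappa^\gamma=2e^{Lw^L+Lw+1}$, and put
\[
\omega=2Lw\kappa,\qquad p=\delta/K,\qquad\lambda=\kappa p,\qquad\theta=\kappa^{1/w^{L-1}}.
\]

\textbf{Step 1: width one.} Let $Q_1,\ldots,Q_L$ be independent random subsets of $A$, each containing every element independently with probability $p$. Let $J_\ell$ consist of those $v$ for which $\Gamma(v)\cap Q_\ell=\{v\}$ and $\Gamma(v)$ misses $Q_1,\ldots,Q_{\ell-1}$. Then $(J_1,\ldots,J_L)$ is an admissible array of width one. Its expected size is at least
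\[
|A|\sum_{\ell=1}^Lp(1-p)^{K\ell}\geq|A|\,p\sum_{\ell=1}^L(1-\delta)^\ell=\frac{\rho|A|}{K}.
\]
Since $J_\ell\subseteq Q_\ell$, a given array of size $s$ is produced with probability at most $p^s$. Jensen's inequality now yields
\begin{equation}\label{eq:widthone}
\sum_{\Jarr\ {\rm admissible\ of\ width}\ 1}(p\theta)^{|\Jarr|}\geq{\rm E}\bigl[\theta^{|J_1|+\cdots+|J_L|}\bigr]\geq\theta^{\rho|A|/K}.
\end{equation}

\textbf{Step 2: width $w$.} In this step, all random sets are independent, and each takes the value $J\subseteq A$ with probability $p^{|J|}/(1+p)^{|A|}$. Let $\psi(J_1,\ldots,J_L)$ be $\theta^{|J_1|+\cdots+|J_L|}$ if $(J_1,\ldots,J_L)$ is admissible, and $0$ otherwise. By (\ref{eq:widthone}) and $(1+p)^{|A|}\leq e^{\nu/K}$,
\[
{\rm E}[\psi]\geq e^{-L\nu/K}\theta^{\rho|A|/K}.
\]
Let $g\geq0$ be a function of independent variables $\xi$ and $\zeta$, and let $\xi^1,\ldots,\xi^w$ be independent copies of $\xi$. Then
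\[
{\rm E}\Bigl[\prod_{k=1}^wg(\xi^k,\zeta)\Bigr]={\rm E}_\zeta\bigl[({\rm E}_\xi\,g)^w\bigr]\geq({\rm E}\,g)^w.
\]
Applying this to the $L$ levels one after another, we get
\[
{\rm E}\Bigl[\prod_{(k_1,\ldots,k_L)\in[1,w]^L}\psi(J_1^{k_1},\ldots,J_L^{k_L})\Bigr]\geq({\rm E}[\psi])^{w^L}.
\]
An array $\Jarr$ is admissible if and only if all $(J_1^{k_1},\ldots,J_L^{k_L})$ are admissible, and each entry occurs in $w^{L-1}$ factors. So the product equals $\kappa^{|\Jarr|}$ if $\Jarr$ is admissible, and $0$ otherwise. Each array has probability at most $p^{|\Jarr|}$. Hence, summing over arrays of width $w$,
\[
\Omega:=\sum_{\Jarr\ {\rm admissible}}\lambda^{|\Jarr|}\geq e^{-Lw^L\nu/K}\kappa^{w\rho|A|/K}.
\]

\textbf{Step 3: cleaning.} Let $\Omega_c$ be the part of $\Omega$ that comes from clean arrays. For each admissible array, choose a maximal family of pairwise disjoint members of $\Efam$ inside the union of its entries, and delete their elements from all entries. The resulting array is clean and admissible.

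The original array is determined by the resulting array, the chosen family, and the nonempty set of positions $(\ell,k)$ of each deleted element. Summing over the sets of positions gives, for each deleted element, the factor
\[
(1+\lambda)^{Lw}-1\leq2Lw\lambda\leq\omega/K,
\]
where we used $Lw\lambda\leq1$. Therefore
\[
\Omega\leq\Omega_c\prod_{E\in\Efam}\bigl(1+(\omega/K)^{|E|}\bigr)\leq\Omega_c\,e^{\nu/K}.
\]
By the choice of $\kappa$ and $M$, this gives $\Omega_c\geq2^{\nu/K}e^{Lw\nu/K}\kappa^M$.

\textbf{Step 4: small arrays.} The arrays of size less than $M$ contribute at most $\kappa^M(1+p)^{Lw|A|}\leq e^{Lw\nu/K}\kappa^M$ to $\Omega_c$. Since $\nu\geq K$, the other clean admissible arrays contribute at least $e^{Lw\nu/K}\kappa^M\geq1$. The claim follows because $\lambda\leq\omega/K$.
\end{proof}

In the other direction, injectivity gives each of these arrays a short description. The point is that a saturated node costs only $w+\log L$ bits, although it is evaluated at $Lw$ states.

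\begin{lemma}\label{lem:few}
Let $A$, $\Gamma$ and $\Efam$ be as in Lemma \ref{lem:sparse}. The number of clean admissible arrays with $L$ levels, width $w$ and size $s$ is at most $(L2^w)^R\,2^{Lw(s+\Delta)}$.
\end{lemma}
\begin{proof}
Given such an array, consider the states $Y_\ell^k=Z_\ell\cup J_\ell^k$. They are clean, and $Y_\ell^k\subseteq Y_{\ell'}^{k'}$ whenever $\ell<\ell'$. We record the following data.
\begin{itemize}
\item For each saturated node $j$, we record all values $f_j(Y_\ell^k)$. If $f_j$ takes the value $1$ on some level, then by monotonicity it is $1$ throughout all later levels. So these values are determined by the first level containing a $1$ (level $L$ if there is none) and the $w$ values on that level. There are at most $L2^w$ possibilities for each $j$.
\item For each $(\ell,k)$, we record the values $f_{j(v)}(Y_\ell^k)$ for those $v\in Z_\ell$ for which $j(v)$ exists. We list them in increasing order of $v$ and pad the list to $s$ bits.
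\item In setting (II), for each $(\ell,k)$, we record the $m$ outputs and the values of the $\varphi$ exceptional functions at $Y_\ell^k$.
\end{itemize}
The number of possible records is at most the stated bound. We show by induction on the level that the record determines the array.

Suppose that the levels before $\ell$, and hence $Z_\ell$, are known. Every $v\in J_\ell^k$ satisfies $\Gamma(v)\cap Y_\ell^k=\{v\}$. By Lemma \ref{lem:sparse}(ii), the function of an ordinary unsaturated node vanishes at $Y_\ell^k$ unless the node is $j(v)$ for some $v\in Z_\ell$. Thus the record determines $F(Y_\ell^k)$. The output at $Y_\ell^k$ is zero in setting (I), and it is recorded in setting (II). By (\ref{eq:inj}), $Y_\ell^k$ is determined. Since $v\in\Gamma(v)$, admissibility gives $J_\ell^k=Y_\ell^k\setminus Z_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first derive an inequality that is valid in both settings. Fix $\delta,\gamma,L,w$, take $\omega$ from Lemma \ref{lem:many}, and apply Lemma \ref{lem:sparse} with this $\omega$. Let $K$ be so large that $2^{Lw}\omega/K\leq1/2$. By Lemmas \ref{lem:many} and \ref{lem:few},
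\[
1\leq(L2^w)^R\,2^{Lw\Delta}\sum_{s\geq M}\Bigl(\frac{2^{Lw}\omega}{K}\Bigr)^s\leq2\,(L2^w)^R\,2^{Lw\Delta}\Bigl(\frac{2^{Lw}\omega}{K}\Bigr)^M.
\]
Taking logarithms, we get
\[
(w+\log L)R+Lw\Delta\geq\frac{w\rho|A|-\gamma\nu}{K}\,(\log K-Lw-\log\omega)-1.
\]
The same inequality holds for $R^*$ and $A^*$. We add the two inequalities and use $|A|+|A^*|=\nu$, (\ref{eq:wlog}) and (\ref{eq:sat}). This gives
\begin{equation}\label{eq:key}
(w+\log L)\,m+2Lw\Delta\geq(w\rho-2\gamma-o(1))\,\frac{\log K}{K}\,\nu,
\end{equation}
where $o(1)$ depends only on $K$ and the fixed parameters and tends to $0$ as $K\to\infty$.

Now consider setting (I), where $\Delta=0$. Let $\delta=\gamma=\varepsilon/6$. Choose $L$ with $(1-\delta)^L\leq\delta$, so that $\rho\geq1-2\delta$. Then choose $w$ with $\log L\leq\delta w$. Dividing (\ref{eq:key}) by $w$, we obtain
\[
(1+\delta)\,m\geq(1-4\delta-o(1))\,\frac{\log K}{K}\,\nu.
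\]
Since $(1-4\delta)/(1+\delta)\geq1-5\delta>1-\varepsilon$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $m(n,K)$ be the least number of observation nodes of an observable sign-separable BN with $n$ nodes and all indegrees in $[2,K]$. As $K\to\infty$ and $n/K\to\infty$,
\[
m(n,K)=(1+o(1))\,\frac{\log K}{K}\,n.
\]
The same holds if only monotone BNs, or only monotone BNs of NC functions, are allowed.
\end{corollary}
\begin{proof}
These BNs have $\nu=n$, so Theorem \ref{thm:main} gives the lower bound. Corollary \ref{cor:upper} gives the upper bound, because $r=\log K+O(1)$ and $2r=o(n\log K/K)$.
\end{proof}

\section{Boolean networks consisting mostly of monotone functions}\label{sec:robust}
Biological networks are seldom exactly monotone, and a sensor may measure a function of several nodes. In this section, we show that the order of the lower bound survives both changes.

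\begin{theorem}\label{thm:robust}
There is an absolute constant $c>0$ with the following property. Let $K\geq2$, and let a BN be observable from $m$ outputs that are arbitrary Boolean functions of the state. Suppose that, for some $\avec$ and $\bvec$, all but $\varphi$ coordinates of $F(\xvec\oplus\avec)\oplus\bvec$ are monotone functions with at most $K$ inputs. Then
\[
m+\varphi\geq c\,\frac{\log K}{K}\,\nu.
\]
For sufficiently large $K$, this holds with $c=1/13$.
\end{theorem}
\begin{proof}
The map $F(\xvec\oplus\avec)\oplus\bvec$ satisfies (\ref{eq:inj}) with the output map $\yvec(\xvec\oplus\avec)$, so we are in setting (II). Apply (\ref{eq:key}) with $L=w=1$, $\delta=1/2$ and $\gamma=1/200$. Then $\rho=1/4$, and
\[
3m+2\varphi\geq(0.24-o(1))\,\frac{\log K}{K}\,\nu.
\]
Since $0.24/3>1/13$, the claim holds with $c=1/13$ for all $K$ at least some $K_1$. If $K<K_1$, the hypothesis also holds with $K_1$ in place of $K$. As $\log K/K\leq1$, the constant $c=(\log K_1)/(13K_1)$ works for every $K\geq2$.
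\end{proof}

\begin{remark}
Let $COUNT_{\max}$ be the largest number of states that have the same successor. By \cite[Proposition 4]{sun24}, every observable BN has $m\geq\log COUNT_{\max}$. For every sign-separable BN with indegrees at most $K$, we have
\[
\log COUNT_{\max}\geq c\,\frac{\log K}{K}\,\nu.
\]
To see this, take $k$ disjoint copies of the BN and number the predecessors of each state. The numbering is an output map with $\lceil k\log COUNT_{\max}\rceil$ bits that satisfies (\ref{eq:inj}), which is all that the proof of Theorem \ref{thm:robust} uses. Now let $k\to\infty$. For monotone $K$-NC-BNs, the counting bound of \cite{sun24} therefore has the correct best case order, whereas the entropy bound of \cite[Proposition 11]{sun24} is of order $4^{-K}n$.
\end{remark}

\section{Conclusion}
We studied how the signs of the interactions affect the number of observation nodes. For monotone BNs, and more generally for sign-separable BNs, with indegrees in $[2,K]$, the best case number is $(1+o(1))\,n\log K/K$ when $K$ and $n/K$ are large. Hence the value $\lceil n/K\rceil$ in \cite{sun24} cannot be reached in this range without nodes that both activate and inhibit. With no bound on the indegree, a sign-separable BN that is observable from $m\geq6$ nodes has at most $2^m+m-1$ non-copy nodes, and this is exact.

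Two questions remain open. For a fixed $K$, we have not determined the best case fraction exactly; in particular, we do not know whether $r/(K+r)$ is optimal for $K=2^r-1$. For arbitrary output functions, Theorem \ref{thm:robust} gives the order of magnitude, but the leading constant is unknown.

\end{document}
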